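\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}

\title{Uniformly most powerful agnostic tests\\ can be obtained from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic test may accept a hypothesis, reject it, or leave it undecided.
Coscrato, Izbicki and Stern showed that, under a monotone likelihood ratio,
threshold tests are optimal among the agnostic tests that obey given bounds on
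the type I and II errors. We give a short, self-contained proof of their
theorem. It rests on one pointwise inequality, which compares error
probabilities by a common factor. As a result, there is no need to locate the
worst parameter value in either hypothesis, or even to order the parameter
space. We also show that the second half of the theorem is true exactly when a
continuity condition, which the original proof uses tacitly, is satisfied.
Finally, we show that this condition can always be met by breaking ties in the
test statistic.

\medskip\noindent
\textbf{Keywords:} Agnostic tests, Monotone likelihood ratio,
Uniformly most powerful tests.
\end{abstract}

\section{Introduction}

A test that must either accept or reject a hypothesis usually cannot make both
of its error probabilities small. One remedy is to let the test remain
undecided \citep{Neyman1976,Berg2004}. Such three-decision procedures are
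reviewed by \citet{Rice2023}, and their counterparts in classification are
studied by \citet{Lei2014}, \citet{Ndaoud2024} and \citet{Kalan2026}.

\citet{Berg2004} found the optimal three-decision, or agnostic, test for two
simple hypotheses. The main theorem of \citet[Theorem~2]{Coscrato2020} extends
this result to one-sided hypotheses under a monotone likelihood
ratio.\footnote{Statements about that paper, including theorem numbers, refer to
its 2018 arXiv version.} The theorem has two items. If the error bounds are
tight, then a test with two thresholds is uniformly most powerful. If they are
loose, then every test that obeys them is dominated by a test with one
threshold.

The only earlier proof that we know is the original one. It converts an agnostic
test into two standard tests and compares them with threshold tests by means of
the lemma of \citet{Neyman1933} and the theorem of \citet{Karlin1956}. The usual
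proof of the latter adds to the Neyman--Pearson lemma a second argument, which
shows that the error probability is largest at the endpoint of the hypothesis
\citep[Theorem~3.4.1]{Lehmann2005}. The second item is a complete class result
of the kind studied by \citet{Karlin1956} and \citet{Brown1976}. It is obtained
by matching rejection probabilities at that endpoint, with a separate case for
when no match exists.

Here, we prove both items without referring to an endpoint. Suppose that, at a
single parameter value, a test takes the correct decision more often than a
threshold test does. We show that it then takes this decision wrongly more often
\emph{by a fixed factor} throughout the opposite hypothesis. A fixed factor
survives taking suprema, and this gives the first item. The second item follows
from the same fact and the connectedness of an interval.

The technique behind this fact is classical. It is the sign argument of
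\citet{Neyman1933}, or equivalently the single-crossing argument of
\citet{Karlin1956}, and it is written out in full below. Our contribution is to
apply it after multiplying one of the two tests by a constant, which makes the
other steps unnecessary.

Section~\ref{sec:power} states the theorem and compares the two proofs.
Section~\ref{sec:ties} deals with a defect in the original statement: its second
item is false when the test statistic has an atom between the thresholds. We
prove the item in every other case and repair it in this one. The proofs are
collected in Section~\ref{sec:demo}.

\section{Optimal agnostic tests}
\label{sec:power}

The data take values in a Borel set $\sX\subseteq\R^n$ and have distribution
$\P_\theta$, for some $\theta\in\Theta$. The hypotheses $H_0$ and $H_1$ partition
$\Theta$ into two nonempty sets. We keep the terminology of
\citet{Coscrato2020}.

\begin{definition}
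An \emph{agnostic test} is a measurable map
$\phi:\sX\to\{0,\frac12,1\}$, whose values stand for accepting $H_0$, remaining
undecided and rejecting $H_0$. It has \emph{size} $(\alpha,\beta)$ if
\[
 \sup_{\theta\in H_0}\P_\theta(\phi=1)\le\alpha
 \quad\text{and}\quad
 \sup_{\theta\in H_1}\P_\theta(\phi=0)\le\beta,
\]
and \emph{level} $(\alpha,\beta)$ if both relations are equalities.
\end{definition}

\begin{definition}
The \emph{power} of $\phi$ at $\theta\in H_i$ is
$\pi_\phi(\theta)=\P_\theta(\phi=i)$. We say that $\phi^*$ \emph{dominates}
$\phi$, and write $\phi^*\succeq\phi$, if $\pi_{\phi^*}\ge\pi_\phi$ on $\Theta$.
A test of level $(\alpha,\beta)$ is \emph{uniformly most powerful} (UMP) if it
dominates every test of size $(\alpha,\beta)$.
\end{definition}

\subsection{Threshold tests}

Assumption~\ref{as:mlr} is the only condition on the model.

\begin{assumption}\label{as:mlr}\
\begin{enumerate}
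 \item Each $\P_\theta$ has a Lebesgue density, $f_\theta$, which is positive
 on $\sX$.
 \item $T:\sX\to\R$ is a statistic such that, whenever $\theta_0\in H_0$ and
 $\theta_1\in H_1$, the ratio $f_{\theta_1}/f_{\theta_0}$ is a nondecreasing
 function of $T$, except perhaps on a null set.
\end{enumerate}
\end{assumption}

\citet{Coscrato2020} take $\Theta\subseteq\R$ and
$H_0=\{\theta\in\Theta:\theta\le\theta^*\}$, and assume positive densities and a
monotone likelihood ratio in a sufficient statistic $T$. In that case,
$f_{\theta_1}/f_{\theta_0}$ is nondecreasing in $T$ for all
$\theta_0<\theta_1$. Hence, their setting satisfies Assumption~\ref{as:mlr}.

Since the densities are positive, all the $\P_\theta$ have the same null sets.
In particular, whether $t$ is an \emph{atom} of $T$, that is, whether
$\P_\theta(T=t)>0$, does not depend on $\theta$.

\begin{definition}
For $a\le b$, the test $\phi_{T,a,b}$ equals $0$ on $\{T\le a\}$, equals $1$ on
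$\{T>b\}$, and equals $\frac12$ elsewhere.
\end{definition}

\begin{theorem}[\citealp{Coscrato2020}]\label{thm:main}
Under Assumption~\ref{as:mlr}, let $c_0,c_1\in\R$ satisfy
\begin{equation}\label{eq:cutoffs}
 \sup_{\theta\in H_1}\P_\theta(T\le c_0)=\beta
 \quad\text{and}\quad
 \sup_{\theta\in H_0}\P_\theta(T>c_1)=\alpha .
\end{equation}
\begin{enumerate}
 \item If $c_0\le c_1$, then $\phi_{T,c_0,c_1}$ is a UMP test of level
 $(\alpha,\beta)$.
 \item If $c_0>c_1$ and $T$ has no atom in $(c_1,c_0]$, then every test of size
 $(\alpha,\beta)$ is dominated by a member of
 $\Phi=\{\phi_{T,c,c}:c_1\le c\le c_0\}$.
\end{enumerate}
\end{theorem}

By \eqref{eq:cutoffs}, the members of $\Phi$ themselves have size
$(\alpha,\beta)$. The condition on atoms is absent from the original statement,
although the original proof uses the continuity of $\P_{\theta^*}(T>c)$ in $c$.
Section~\ref{sec:ties} shows that the condition is necessary.

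\subsection{Why no endpoint is needed}

Let $A=\{T\le c_0\}$ and $B=\{\phi=0\}$, and suppose that
$\P_\theta(B)>\P_\theta(A)$ for some $\theta\in H_0$. One wishes to conclude
that the type II error of $\phi$ exceeds $\beta$. The Neyman--Pearson lemma
gives $\P_\eta(B)>\P_\eta(A)$ for each $\eta\in H_1$. This is not enough, because
a strict inequality can be lost in the supremum over $\eta$.

The classical way out is to prove that $\P_\eta(A)$ is monotone in $\eta$ and to
compare the tests at the endpoint. For agnostic tests, this requires still
another step. Indeed, $H_1=\{\theta>\theta^*\}$ does not contain $\theta^*$, so
one must pass to a limit, and continuity in $\theta$ has not been assumed.

Our proof uses $\I_B-\kappa\I_A$, with $\kappa>1$, where the Neyman--Pearson
argument uses $\I_B-\I_A$. The two functions have the same sign pattern, so the
same one-line computation gives
$\P_\eta(B)>\kappa\P_\eta(A)$ for every $\eta\in H_1$. The conclusion is then
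immediate, and both the monotonicity step and the limit disappear. Moreover, the
argument is symmetric in $H_0$ and $H_1$, so it treats the two errors at once.

\section{Statistics with ties}
\label{sec:ties}

A statistic can have atoms even though the data have a density.
Example~\ref{ex:atom} shows that the second item of the original statement can
then fail.

\begin{example}[A step likelihood ratio]\label{ex:atom}
Let $\sX=(0,1)$, $H_0=\{0\}$, $H_1=\{1\}$, $T(x)=\lceil 3x\rceil$, $f_0=1$ and
$f_1=T/2$. Then $T$ is sufficient and the likelihood ratio is strictly increasing
in $T$. The thresholds $c_1=1$ and $c_0=2$ satisfy \eqref{eq:cutoffs} with
$(\alpha,\beta)=(\frac23,\frac12)$. For each member of $\Phi$, the pair of powers
$(\pi(0),\pi(1))$ is $(\frac13,\frac56)$ or $(\frac23,\frac12)$. The test
$\phi(x)=\I(x>\frac12)$ has powers $(\frac12,\frac23)$ and error probabilities
$(\frac12,\frac13)$. Thus, $\phi$ has size $(\alpha,\beta)$ and no member of
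$\Phi$ dominates it.
\end{example}

Proposition~\ref{prop:ties} shows that every atom in $(c_1,c_0]$ has this effect,
and that a finer statistic removes it. The construction is a variant of the
distributional transform \citep{Ruschendorf2009} in which the data break the
ties, so no randomization is involved.

\begin{proposition}\label{prop:ties}
Under Assumption~\ref{as:mlr}, let $c_0>c_1$ satisfy \eqref{eq:cutoffs}.
\begin{enumerate}
 \item If $T$ has an atom in $(c_1,c_0]$, then some test of size
 $(\alpha,\beta)$ is dominated by no member of $\Phi$.
 \item There are a statistic $S$ without atoms and a strictly increasing
 function $G:\R\to\R$ such that $S$ satisfies Assumption~\ref{as:mlr} and
 $\{S\le G(c)\}=\{T\le c\}$ for all $c$. Every test of size $(\alpha,\beta)$ is
 dominated by $\phi_{S,s,s}$ for some $s\in[G(c_1),G(c_0)]$.
\end{enumerate}
\end{proposition}

\section{Final remarks}

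Theorem~\ref{thm:main} contains the first item of the original theorem in full,
and the second item in every case in which that item is true. Its proof only
compares a point of $H_0$ with a point of $H_1$. Therefore, it applies to an
arbitrary parameter set, and the suprema in \eqref{eq:cutoffs} need not be
attained. The results of \citet{Coscrato2020} on unbiased tests, p-values, region
estimators and consistency are separate from this theorem and were not
considered here.

\section{Demonstrations}
\label{sec:demo}

\begin{definition}
Let $A_0(c)=\{T\le c\}$ and $A_1(c)=\{T>c\}$. Given an agnostic test $\phi$ and
$i\in\{0,1\}$, let $C_i$ be the set of thresholds that do at least as well as
$\phi$ on $H_i$:
\[
 C_i=\{c\in\R:\ \P_\theta(A_i(c))\ge\P_\theta(\phi=i)
 \text{ for every }\theta\in H_i\}.
\]
\end{definition}

\begin{lemma}\label{lem:factor}
Under Assumption~\ref{as:mlr}, if $c\notin C_i$, then there is $\kappa>1$ such
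that
\[
 \P_\eta(\phi=i)>\kappa\,\P_\eta(A_i(c))
 \qquad\text{for every }\eta\in H_{1-i}.
\]
\end{lemma}

\begin{proof}
Write $A=A_i(c)$ and $B=\{\phi=i\}$. Since $c\notin C_i$, there are
$\theta\in H_i$ and $\kappa>1$ such that $\P_\theta(B)>\kappa\P_\theta(A)$. Fix
$\eta\in H_{1-i}$ and discard the null set that Assumption~\ref{as:mlr} allows
for this pair. Neither $B$ nor $A^c$ is null. In particular, the claim holds if
$A$ is empty.

Otherwise, by Assumption~\ref{as:mlr}, no value of $f_\eta/f_\theta$ on $A$
exceeds a value on $A^c$. Hence, $k=\sup_A f_\eta/f_\theta$ is positive and
finite, and
\[
 (\I_B-\kappa\I_A)(f_\eta-kf_\theta)\ge0,
\]
because both factors are nonpositive on $A$ and nonnegative on $A^c$.
Integration gives
\[
 \P_\eta(B)-\kappa\P_\eta(A)\ \ge\
 k\,\bigl(\P_\theta(B)-\kappa\P_\theta(A)\bigr)\ >\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
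Let $\phi$ have size $(\alpha,\beta)$. If $c_0\notin C_0$, then
Lemma~\ref{lem:factor} gives $\kappa>1$ such that
$\beta>\kappa\P_\eta(T\le c_0)$ for every $\eta\in H_1$. Thus, $\beta>0$ and, by
\eqref{eq:cutoffs}, $\beta\ge\kappa\beta$, which is impossible. Therefore,
$c_0\in C_0$. In the same way, $c_1\in C_1$.
\begin{enumerate}
 \item If $c_0\le c_1$, then these two memberships say that
 $\phi_{T,c_0,c_1}\succeq\phi$. Also, $\phi_{T,c_0,c_1}$ has level
 $(\alpha,\beta)$ by \eqref{eq:cutoffs}.

 \item Every $c$ belongs to $C_0\cup C_1$. Indeed, if $c\notin C_1$, then
 Lemma~\ref{lem:factor} shows that, for every $\eta\in H_0$,
 \[
  \P_\eta(\phi=0)\le1-\P_\eta(\phi=1)\le1-\P_\eta(T>c)=\P_\eta(T\le c).
 \]
 Since $T$ has no atom in $(c_1,c_0]$, each function
 $c\mapsto\P_\theta(A_i(c))$ is continuous when restricted to $I=[c_1,c_0]$.
 Hence, $C_0\cap I$ and $C_1\cap I$ are nonempty closed sets that cover $I$.
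 As $I$ is connected, they share a point $c$. That is,
 $\phi_{T,c,c}\succeq\phi$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]\
\begin{enumerate}
 \item Let $t\in(c_1,c_0]$ be an atom. Split $\{T=t\}$ into sets $E$ and $F$ of
 positive Lebesgue measure. Let $\phi=0$ on $\{T<t\}\cup E$ and $\phi=1$ on
 $\{T>t\}\cup F$. Since $\{\phi=i\}\subseteq A_i(c_i)$ for $i\in\{0,1\}$, this
 test has size $(\alpha,\beta)$. If $c<t$, then
 $A_0(c)\subseteq\{\phi=0\}\setminus E$, so $\phi_{T,c,c}$ has strictly less
 power than $\phi$ on $H_0$. If $c\ge t$, then
 $A_1(c)\subseteq\{\phi=1\}\setminus F$, so it has strictly less power on $H_1$.

 \item Fix $\theta\in\Theta$, and let $u(x)\in(0,1)$ be a strictly increasing
 function of the first coordinate of $x$. Define
 \[
  G(t)=t+\P_\theta(T\le t),\qquad J(t)=\P_\theta(T=t),\qquad
  S=G(T)-u\,J(T).
 \]
 Note that $G(T)-J(T)\le S\le G(T)$ and that $G(t')<G(t)-J(t)$ whenever $t'<t$.
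 It follows that $\{S\le G(c)\}=\{T\le c\}$, and that $T(x)<T(y)$ implies
 $S(x)<S(y)$. Thus, $T$ is a nondecreasing function of $S$, and $S$ satisfies
 Assumption~\ref{as:mlr}.

 Each level set of $S$ lies in some set $\{T=t\}$. If $J(t)=0$, then it is null.
 If $J(t)>0$, then $u$ is constant on it, so it lies in a hyperplane and is again
 null. Hence, $S$ has no atoms. To conclude, apply the second item of
 Theorem~\ref{thm:main} to $S$, with the thresholds $G(c_0)>G(c_1)$. \qedhere
\end{enumerate}
\end{proof}

\end{document}
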